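# Determining How Widely Weights Must Be Scaled for Noise-Tolerant Sparse Recovery in Random Dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Wipf and Rao showed that sparse Bayesian learning can recover $N-1$ nonzero weights from an $N$-dimensional signal if successive weight magnitudes are separated by sufficiently large, unspecified factors. They also showed that a broad Jeffreys prior produces such weights. We determine how far this kind of result can be improved for a random dictionary of $M$ atoms with fixed redundancy, when recovery must tolerate a minute amount of noise. Every separation condition that ensures recovery, by any algorithm, forces a ratio of at least $\exp((\frac12-o(1))\log^2M)$ between the largest and smallest weights. Independent weights with arbitrary symmetric unimodal densities need the same ratio. Both bounds are attained, including the constant $\frac12$, by a polynomial-time algorithm. In contrast, a broad Jeffreys prior needs a ratio of at least $\exp(M^{1-o(1)})$. We also obtain the sharp constant when the number of weights and the number of spare dimensions are other powers of $M$.

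## 1 Introduction

A sparse representation of a signal $\boldsymbol t$ in a redundant dictionary $\Phi\in\mathbb R^{N\times M}$ is sought by solving

$$\min_{\boldsymbol w}\|\boldsymbol w\|_0\qquad\text{s.t. }\boldsymbol t=\Phi\boldsymbol w. \tag{1}$$

For generic data, a generating vector with $D\le N-1$ nonzero entries is the unique solution. Guarantees for practical algorithms usually stop far short of this limit.

An exception is due to Wipf and Rao [1]. Let $w_{(i)}$ denote the $i$-th largest weight magnitude, and suppose every $N$ atoms of $\Phi$ are independent. They show that there are constants $\nu_i\in(0,1]$ such that sparse Bayesian learning (SBL) solves (1), even for $D=N-1$, whenever

$$w_{(i+1)}\le\nu_i\,w_{(i)}\quad\text{for all } i. \tag{2}$$

They also consider the approximate Jeffreys prior $J(a)$, with density proportional to $1/x$ on $[a,1/a]$. Magnitudes drawn from it satisfy (2) with probability tending to one as $a\to0$, and they treat this prior as the best case. Neither the $\nu_i$ nor the required $a$ is estimated.

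The price of such a guarantee is the *dynamic range* $R(\boldsymbol w)\triangleq w_{(1)}/w_{(D)}$. Later work quantified the benefit of unequal weights in several regimes. Fletcher, Rangan and Goyal [2] analyzed a sequential detector under exponential power shaping. Jin, Kim and Rao [3] found the exact effect of the weights when $D$ is fixed. Reeves and Gastpar [4] treated a fixed weight distribution with $D$, $N$ and $M$ proportional. To our knowledge, the dynamic range needed as $D$ approaches a growing $N$ has not been determined.

Some tolerance to noise must be demanded for this question to have an algorithm-independent answer, since exhaustive search on exact data needs no separation at all. Our lower bounds ask only that recovery survive noise of size $\exp(-M^{o(1)})$ relative to the smallest weight. Section 2 finds the smallest range that a condition of the form (2) can then impose for random dictionaries. Section 3 shows that the same range is optimal among independent symmetric unimodal weights, and that the Jeffreys prior is far from it. Section 4 compares these results with earlier ones. Complete proofs are in the appendices.

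## 2 Equivalence Conditions of Minimal Dynamic Range

We first fix the model. As in the experiments of [1], the atoms $\boldsymbol\phi_j$ are independent and uniform on the unit sphere of $\mathbb R^N$. We observe

$$\boldsymbol t=\Phi\boldsymbol w+\sigma\boldsymbol z,\qquad\boldsymbol z\sim\mathcal N(0,I_N),$$

where $\Phi$, $\boldsymbol w$ and $\boldsymbol z$ are independent, and the support $S$ of $\boldsymbol w$ has size $D$. A *decoder* is any measurable, possibly randomized, map from $(\Phi,\boldsymbol t)$ to sets of atoms. It *succeeds* if it returns $S$.

Write $L\triangleq\log M$, and call $q\triangleq N-D\ge1$ the *surplus*. Throughout, $M\to\infty$ with

$$q=M^{\alpha+o(1)},\qquad D=M^{\beta+o(1)},\qquad0\le\alpha<\beta\le1,\qquad\limsup N/M<1.$$

The letter $b$ denotes any positive sequence with $b\le M^{o(1)}$, and "w.h.p." means with probability tending to one. The critical constant is

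$$c^*\triangleq\tfrac12\left[(1-\alpha)^2-(1-\beta)^2\right].$$

For $D=N-1$ and fixed $M/N>1$, we have $c^*=\frac12$.

Given $\boldsymbol\nu\in(0,1]^{D-1}$, let $\mathcal W(\boldsymbol\nu)$ be the set of vectors with $D$ nonzero entries that satisfy (2) and $w_{(D)}\ge1$. The smallest dynamic range in this set is $R(\boldsymbol\nu)\triangleq\prod_i\nu_i^{-1}$.

**Result 1.** Fix $\epsilon>0$.

(a) If $\log R(\boldsymbol\nu)\le(c^*-\epsilon)L^2$ and $\sigma\ge e^{-b}$, then every decoder satisfies
$$\inf_{\boldsymbol w\in\mathcal W(\boldsymbol\nu)}P(\text{success})\to0.$$

(b) There are explicit constants with $\log R(\boldsymbol\nu)\le(c^*+\epsilon)L^2$ for large $M$, and a decoder using polynomially many arithmetic operations, such that for $0\le\sigma\le M^{-4}$,
$$\inf_{\boldsymbol w\in\mathcal W(\boldsymbol\nu)}P(\text{success})\to1.$$

The source of the constant can be described informally. Once the largest weights have been located and their atoms projected out, some number $n$ of dimensions remain. Locating the next atom takes about $\log(M/n)$ nats. A ratio $e^{\lambda}$ between successive weights supplies about $n\lambda$ nats per atom. We therefore need $\lambda\approx\log(M/n)/n$, and

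$$\sum_{n=q+1}^{N}\frac{\log(M/n)}{n}=(c^*+o(1))L^2.$$

To describe the decoder, fix $\epsilon\in(0,1)$ and put

$$h\triangleq\lceil L^{3/2}\rceil,\qquad\kappa_i(n)\triangleq\frac{n}{2[\log(M/n)+i\epsilon L]},\quad i=1,\dots,4.$$

*Stage 1.* Start from $T=\emptyset$. Let $\boldsymbol r$ be the least-squares residual of $\boldsymbol t$ on $\Phi_T$, and let $n_T=N-|T|$. Stop if $n_T\le2h$, if $\|\boldsymbol r\|\le M^{-2}$, or after $M^2$ updates. Otherwise compute

$$\hat w_j=\begin{cases}(\Phi_T^\dagger\boldsymbol t)_j,&j\in T,\\ (N/n_T)\,\boldsymbol\phi_j^\top\boldsymbol r,&j\notin T,\end{cases}\qquad\tau^2=\frac{N\|\boldsymbol r\|^2}{n_T\,\kappa_1(n_T)}, \tag{3}$$

replace $T$ by $\{j:|\hat w_j|>\tau\}$, and repeat.

*Stage 2.* Keep the $D-3h$ atoms of $T$ whose least-squares coefficients are largest in magnitude. Add $3h$ atoms one at a time, each chosen to minimize the least-squares residual.

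The matching constants are $\nu_i=\exp(-\lambda_{D-i+1})$, where

$$\lambda_j=\begin{cases}9\log L+L/j,&2\le j\le4h,\\ 1/(2\kappa_4(q+j)),&4h<j\le D.\end{cases} \tag{4}$$

Comparison with an integral gives $\sum_j\lambda_j\le(c^*+4\epsilon+o(1))L^2$. Result 1(b) uses this construction with $\epsilon/5$ in place of $\epsilon$. The decoder is told neither the magnitudes nor their order.

## 3 Best-Case Scenario

Result 1(a) concerns guarantees that cover all of $\mathcal W(\boldsymbol\nu)$. One might hope to do better by choosing a favorable weight distribution and revealing it to the decoder. For a broad family of distributions this is impossible.

In this section the nonzero weights $x_1,\dots,x_D$ are random, and are placed at uniformly random distinct positions. Their distributions may depend on $M$.

**Result 2.** Fix $\epsilon>0$.

(a) Let the $x_j$ be independent, each with an even density that is nonincreasing on $(0,\infty)$. For every sequence $\sigma>0$ and every decoder,
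$$P\left(\text{success},\ \ \log R(\boldsymbol w)\le(c^*-\epsilon)L^2,\ \ w_{(D)}\le e^b\sigma\right)\to0.$$

(b) There are variances $\gamma_j$ such that, for independent $x_j\sim\mathcal N(0,\gamma_j)$ and $\sigma=M^{-4}$, w.h.p. the decoder of Section 2 succeeds, $\log R(\boldsymbol w)\le(c^*+\epsilon)L^2$, and $w_{(D)}\le M^5\sigma$.

Part (a) includes the SBL weight prior with arbitrary positive hyperparameters, and all independent Gaussian scale mixtures.

The idea of the proof is to reveal the positions of all weights larger than $e^u$. Suppose $m(u)$ weights remain on average. Locating them takes about $m\log(M/m)$ nats. We show that the signal supplies essentially at most $\sum_j(u-\log|x_j|)_+$ nats, and the mean of this sum has derivative $m(u)$. The resulting differential inequality limits how quickly $m$ can grow from $q$ to $D$.

The Jeffreys prior puts the same expected number of weights in every octave. The optimal profile (4) instead crowds the top octaves, where many dimensions are still available, and thins out toward the bottom. The difference in cost is large.

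**Result 3.** Fix $\epsilon>0$. Let the $x_j$ have iid magnitudes from $J(a)$ and independent uniform signs. Suppose $a\to0$, $\sigma\ge ae^{-b}$, and $\log(1/a)\le M^{\beta-\alpha-\epsilon}$. Then every decoder fails w.h.p.

## 4 Analytical Comparisons

The table lists the logarithm of the required dynamic range under the noise assumptions above.

| $D$ | $N-D$ | Optimum (Results 1 and 2) | Lower bound for $J(a)$, $a\to0$ |
|---|---|---|---|
| proportional to $M$ | $1$ | $(\frac12+o(1))\log^2M$ | $M^{1-o(1)}$ |
| proportional to $M$ | $\sqrt M$ | $(\frac18+o(1))\log^2M$ | $M^{1/2-o(1)}$ |
| $\sqrt M$ | $1$ | $(\frac38+o(1))\log^2M$ | $M^{1/2-o(1)}$ |

The closest earlier upper bound is [2, eq. (33)]. With an exponential power profile whose ordering is known to the detector, it calls for a surplus of order $D\log M/\log(1+\mathrm{SNR})$. A surplus of $M^\alpha$ then corresponds to $\log\mathrm{SNR}=M^{\beta-\alpha+o(1)}$. Our construction needs only $\log\mathrm{SNR}=O(\log^2M)$, uses no rank information, and works with a surplus of one. Guarantees that combine decay with coherence [5] apply to deterministic dictionaries, but at much smaller $D$.

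The closest earlier lower bound is in [4], from which we take the idea of revealing part of the support and charging for the entropy of the unknown weights. The change of measure is in the style of Verdú and Han [6]. The analysis in [4] resolves information at the scale of $M$. Here the hidden set may have size $M^{0.01}$, so the information leaked through the remaining unknown weights must be bounded in terms of the size of the hidden set. Lemma 1 provides that bound, and Lemma 2 combines it across scales.

Stage 1 is related to hard thresholding pursuit [7] and active-set continuation [8], with a residual-based threshold as in [9]. Stage 2 is orthogonal least squares. Successive decoding with decaying powers is familiar from sparse superposition codes [10]. In our setting each decoded weight also consumes a dimension, which is why the optimal profile is not exponential.

## 5 Conclusions

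For random dictionaries of fixed redundancy, noise-tolerant recovery of $N-1$ weights costs a dynamic range of $\exp((\frac12+o(1))\log^2M)$. This holds both for separation conditions of the form (2) and for the best independent symmetric unimodal weights. Unlimited computation does not improve the constant.

The upper bounds hold for each weight vector with high probability over the dictionary, and they use an algorithm other than SBL. The lower bounds apply to SBL on slightly perturbed data, but say nothing about exact data. Result 2 does not cover discrete weights. Whether SBL itself attains $c^*$ remains open.

## Appendix A: Lower Bounds

Let $d_i$ be the length of the projection of a uniform unit vector onto a fixed $i$-dimensional subspace of $\mathbb R^N$. Since $d_i^2\sim\mathrm{Beta}(i/2,(N-i)/2)$,

$$\mathbb E\,d_i^{-1}\le C\sqrt{N/i}\quad(i\ge2),\qquad\mathbb E\,d_i^{-2}=\frac{N-2}{i-2}\quad(i\ge3). \tag{5}$$

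We write $\operatorname{vol}(X)=\det(X^\top X)^{1/2}$. The weights are placed at random as in Section 3.

**Lemma 1.** Given a deterministic $\theta>0$, define
$$H=\{j:|x_j|\le\theta\},\qquad p_j=P(j\in H),\qquad m=\sum_jp_j,\qquad\Lambda=\sum_{j\in H}\log\frac{\theta}{|x_j|}.$$
Assume the following.

1. The weights in some fixed, possibly empty, index set lie in $[-\theta,\theta]$ and have joint density at most $\prod_j(2|y_j|)^{-1}$.
2. The other weights are independent of these and of each other. They have even densities $f_j$ that are nonincreasing on $[\theta,\infty)$ and satisfy $2|y|f_j(y)\le p_j$ for $0<|y|\le\theta$.
3. $m=o(M)$ and $q(L+\log^+(\theta/\sigma))\le m$.

Then for every fixed $\delta>0$ and every decoder,
$$P\big(\text{success},\ \Lambda\le(1-\delta)\,m\log(M/m)\big)\to0.$$

*Proof.* A decoder can add its own noise, so we may assume $\sigma\le\theta/\sqrt N$. We still have $q\log(\theta/\sigma)\le m$.

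Let $g=|H|$, $K=\{1,\dots,D\}\setminus H$, and $n=N-|K|=g+q$. Since $\operatorname{Var}g\le m$ and $m\to\infty$, we have $g/m\to1$ in probability. We work on the event $g\ge1$. Let $\Phi_K$ consist of the atoms carrying the weights in $K$, and let $\Pi$ project onto the orthogonal complement of their span.

*A reference density.* Let $Y$ be a standard exponential variable. Put $s^2=n\theta^2/N$ and, for $j\in K$,
$$k_j(y)=\frac{\mathbb E\,f_j(\max\{|y|-\theta Y,\theta\})}{1+p_j}.$$
The numerator integrates to $1-p_j+4\theta f_j(\theta)\le1+p_j$. Hence
$$Q(\boldsymbol t)=\frac{\prod_{j\in K}k_j\big((\Phi_K^\dagger\boldsymbol t)_j\big)}{\operatorname{vol}(\Phi_K)}\cdot\frac{\exp(-\|\Pi\boldsymbol t\|^2/2s^2)}{(2\pi s^2)^{n/2}}$$
has total mass at most one. It does not depend on the positions of the weights in $H$.

*Change of measure.* Condition on $\Phi$, $H$, all positions, and the component of $\boldsymbol z$ in the range of $\Phi_S$. Then $\boldsymbol t$ is an invertible affine function of the weights and the other $q$ noise coordinates. At the realized point, its conditional density $\psi$ satisfies
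$$\psi(\boldsymbol t)\le\frac{1}{\operatorname{vol}(\Phi_S)(2\pi\sigma^2)^{q/2}}\prod_{j\in H}\frac1{2|x_j|}\prod_{j\in K}\frac{f_j(x_j)}{1-p_j}.$$

The conditional mean of $\mathbf 1\{\text{success}\}Q(\boldsymbol t)/\psi(\boldsymbol t)$ is at most the $Q$-mass of the decision $S$. These masses sum to at most one. Given only $\Phi$, $H$ and the positions of the weights in $K$, the support is uniform over $\binom{M-|K|}{g}$ sets. Therefore
$$\mathbb E\left[\mathbf 1\{\text{success}\}\binom{M-|K|}{g}\frac{Q(\boldsymbol t)}{\psi(\boldsymbol t)}\right]\le1.$$
By Markov's inequality, outside an event of probability $e^{-m}$, success implies
$$g\log\frac{M-N}{g}\le\log\frac{\psi(\boldsymbol t)}{Q(\boldsymbol t)}+m. \tag{6}$$

*The likelihood ratio.* Let $\boldsymbol v=\boldsymbol t-\Phi_K\boldsymbol x_K$ and $\boldsymbol\xi=\Phi_K^\dagger\boldsymbol v$. Gram–Schmidt gives $\operatorname{vol}(\Phi_S)/\operatorname{vol}(\Phi_K)=\prod_{i=q+1}^nd_i$, with $d_i$ distributed as in (5). Substituting,
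$$\log\frac{\psi}{Q}\le\Lambda+g+q\log\frac\theta\sigma+\sum_{i=q+1}^n\log\frac{\sqrt{n/N}}{d_i}+\frac{\|\Pi\boldsymbol v\|^2}{2s^2}+\sum_{j\in K}\log\frac{f_j(x_j)}{(1-p_j)k_j(x_j+\xi_j)}. \tag{7}$$
We bound each of the last three terms by a nonnegative variable of mean $O(m)$.

In the first, each summand is at most $\frac12\log(n/i)+\sqrt{i/N}/d_i$. By (5), these bounds have total conditional mean $O(n)$ given $H$, and $\mathbb En\le2m$.

Given $H$, the vector $\boldsymbol v$ is independent of $(\Phi_K,\boldsymbol x_K)$. It is centered, with covariance at most $(g\theta^2/N+\sigma^2)I\preceq s^2I$. So the second term has conditional mean at most $n/2$.

For the third, each diagonal entry of $(\Phi_K^\top\Phi_K)^{-1}$ is distributed as $d_{n+1}^{-2}$. Thus $\omega_j=|\xi_j|/\theta$ satisfies $\mathbb E[\omega_j^2\mid H]\le n/(n-1)\le2$. Put
$$r_j=f_j(|x_j|+\theta\omega_j)/f_j(x_j)\in[0,1].$$
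Splitting according to whether $Y\ge\omega_j$, and using convexity of the exponential,
$$(1+p_j)\,k_j(x_j+\xi_j)\ge f_j(x_j)\left[r_j+(1-r_j)e^{-\omega_j}\right]\ge f_j(x_j)\,e^{-(1-r_j)\omega_j}.$$
The $j$-th summand in (7) is therefore at most $2p_j/(1-p_j)+(1-r_j)\omega_j$. For $j\in K$, independence gives
$$\mathbb E[1-r_j\mid H,\omega_j]=\frac{2}{1-p_j}\int_\theta^{\theta+\theta\omega_j}f_j(y)\,dy\le\frac{p_j\omega_j}{1-p_j}.$$
Since $P(j\in K)=1-p_j$, these bounds have total mean at most $4m$.

By Markov's inequality, the right side of (6) is w.h.p. at most $\Lambda+o(m\log(M/m))$. The left side is w.h.p. $(1+o(1))\,m\log(M/m)$. ∎

**Lemma 2.** Given $\epsilon>0$, the following holds for all sufficiently small $\delta>0$ and large $M$. Let $m(u)\ge0$ be nondecreasing, with $m(u_0)$ and $m(u_1)$ within one of $M^{\alpha+\delta}$ and $M^{\beta-\delta}$, respectively. If $u_1-u_0\le(c^*-\epsilon)L^2+1$, then some $u\in[u_0,u_1]$ satisfies
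$$G(u)\triangleq\int_{u_0-L^2}^um(v)\,dv\le(1-\delta)\,m(u)\log\frac M{m(u)}.$$

*Proof.* Suppose not. Then $m\le G\le2L^2m$ on $[u_0,u_1]$, and almost everywhere on this interval
$$-\frac{d}{du}\,\frac12\log^2\frac MG=\frac mG\log\frac MG\le\frac mG\log\frac Mm<\frac1{1-\delta}.$$
Integrating,
$$u_1-u_0\ge\frac{1-\delta}{2}\left[(1-\alpha-\delta)^2-(1-\beta+\delta)^2-o(1)\right]L^2.$$
This is a contradiction for small $\delta$. ∎

**Proof of Result 2(a).** Let $m(u)=\sum_jP(\log|x_j|\le u)$. By continuity we can choose $u_0,u_1$ with the values required in Lemma 2. W.h.p., $w_{(D)}\le e^{u_0}$ and $w_{(1)}>e^{u_1}$. This proves the claim along any subsequence where $u_1-u_0>(c^*-\epsilon)L^2$.

Otherwise take $u$ from Lemma 2 and set $\theta=e^u$. Unimodality gives assumption 2 of Lemma 1. On the event in the statement, apart from probability $o(1)$, we have $w_{(D)}\ge e^{u_1-L^2}$. We may therefore assume the deterministic inequality $\theta\le e^{L^2+b}\sigma$, which gives assumption 3. On the same event,
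$$\Lambda=\sum_j\big(u-\max\{\log|x_j|,\,u_0-L^2\}\big)_+.$$
The sum on the right has mean $G(u)$ and variance at most $4L^4m(u)$. It is thus w.h.p. at most $G(u)+m(u)$. Apply Lemma 1 with $\delta/2$. ∎

**Proof of Result 1(a).** Put
$$\ell_j=j/D+\sum_{i<j}\log(1/\nu_{D-i}),\qquad m(u)=|\{j:\ell_j\le u\}|.$$
The $\ell_j$ are distinct and lie in $(0,(c^*-\epsilon)L^2+1]$. Lemma 2 therefore supplies a point $u$, at which $G(u)=\sum_j(u-\ell_j)_+$. Let $g=m(u)$ and $\theta=e^{u+1}$.

Draw $V_1,\dots,V_g$ independently and uniformly from $[0,1]$. Set $\log|x_j|=V_j+\ell_{\operatorname{rank}(V_j)}$, with ranks in increasing order, and attach independent uniform signs. The map from the $V_j$ to the log-magnitudes preserves order and is a translation on each ordering region. It is thus injective and volume-preserving, so assumption 1 holds. Also $\Lambda\le G(u)+g$ whenever $H=\{1,\dots,g\}$.

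For $j>g$, draw $x_j$ independently and uniformly from $[-B^j,B^j]$. Choose $B=B(M)$ so large that $\sum_{j>g}p_j=o(1)$ and $\boldsymbol w\in\mathcal W(\boldsymbol\nu)$ w.h.p. Assumption 2 holds, and so does assumption 3, since $\log(\theta/\sigma)\le L^2+b$.

By Lemma 1 with $\delta/2$, the success probability under this prior tends to zero. Hence so does its infimum over $\mathcal W(\boldsymbol\nu)$. ∎

**Proof of Result 3.** Put $\rho=2\log(1/a)\to\infty$ and $\theta=ea$. The density is $1/(2\rho|y|)$ on $a\le|y|\le1/a$, so $p_j=1/\rho$ and assumption 2 holds. Next, $m=D/\rho$ is $o(M)$ and at least $M^{\alpha+\epsilon-o(1)}$, so assumption 3 holds. Finally, $\Lambda\le|H|\le2m$ w.h.p. Apply Lemma 1. ∎

## Appendix B: Upper Bounds

Relabel the atoms so that $S=\{1,\dots,D\}$ and the magnitudes $\bar w_j=|w_j|$ are nondecreasing. Define
$$n(\theta)=\max\big\{h,\ q+|\{j\in S:\bar w_j\le\theta\}|\big\}.$$
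Constants $C$ may depend on $\epsilon$, and $M$ is large. We write $\boldsymbol w_U$ for $\boldsymbol w$ with the entries outside $U$ set to zero.

**Lemma 3.** Suppose $\sigma\le M^{-4}$, $\bar w_1\ge1$, and
$$\sum_{\bar w_j\le\theta}\bar w_j^2\le\theta^2\kappa_2(n(\theta))\quad\text{for all }\theta>0, \tag{8}$$
$$\bar w_j\ge L^6M^{1/j}\,\bar w_{j-1}\quad\text{for }2\le j\le3h+1. \tag{9}$$
Then the decoder succeeds w.h.p., uniformly over such $\boldsymbol w$.

*Proof.* W.h.p. $\|\sigma\boldsymbol z\|\le M^{-3}$, which we assume. Let $\eta=\epsilon/100$, and let $\delta>0$ be sufficiently small in terms of $\epsilon$. The constants $C$ do not depend on $\delta$.

**Step 1: a small family of states.** By (8), at most $4\kappa_2(n(2\theta))\le n(2\theta)/(\epsilon L)$ magnitudes lie in $(\theta,2\theta]$. Iterating,
$$n(K\theta)\le(2K)^{C/L}\,n(\theta)\qquad(K\ge1). \tag{10}$$

For $U\subseteq S$, define
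$$n_U=q+|U|,\qquad E_U=\|\boldsymbol w_U\|^2,\qquad\theta_U^2=\frac{E_U}{\kappa_1(n_U)},\qquad k_U=\left\lfloor\frac{\delta n_U}{L}\right\rfloor,$$
and let $W_U=\{j\in S:\bar w_j\le M\theta_U\}$. When $U$ is clear, we write $n,\theta,k$ for $n_U,\theta_U,k_U$. Call $U$ *regular* if $n\ge h$ and at most $n/\sqrt L$ indices of $S\setminus U$ have $\bar w_j\le\theta$. For regular $U$,
$$k\theta^2\le4\delta E_U\le Ck\theta^2,\qquad E_U\le M\theta^2. \tag{11}$$

At most $\kappa_1(n)=O(n/L)$ members of $U$ have magnitude above $\theta$. So a regular $U\ne\emptyset$ differs from the initial segment $\{j\in S:\bar w_j\le\theta\}$ in at most $2n/\sqrt L$ indices, and $n(\theta)=(1+o(1))n$. By (10) and (11), $U\subseteq W_U$ and $|W_U|\le Cn$. Counting initial segments and symmetric differences within the first $Cn$ indices, there are $e^{o(n)}$ regular sets with $n_U=n$.

Call $T$ *admissible* if $U=S\setminus T$ is regular and $F=T\setminus S$ has at most $k_U$ elements. The initial state $T=\emptyset$ is admissible.

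**Step 2: properties of the dictionary.** For $B\subseteq S$, let $\Pi_B$ project onto the orthogonal complement of the range of $\Phi_B$. Put $n'=N-|B|$ and $A^B=\sqrt{N/n'}\,\Pi_B\Phi$. The *distortion* of $A^B$ on a subspace is the supremum of $\big|\|A^B\boldsymbol v\|^2-1\big|$ over its unit vectors.

We use the following standard fact [11, Ch. 5]. A 1-Lipschitz function on a Euclidean product of unit spheres of $\mathbb R^N$ deviates from its mean by more than $s$ with probability at most $2e^{-cNs^2}$, where $c>0$ is absolute.

Let $\boldsymbol v$ be a unit vector vanishing on $B$. Given $\Phi_B$, the variable $\|A^B\boldsymbol v\|$ has second moment one and is $\sqrt{N/n'}$-Lipschitz in the other atoms. Consider a fixed $d$-dimensional subspace of vectors vanishing on $B$. By a $\frac14$-net, the distortion on it exceeds $s\in(0,1)$ with probability at most $C9^de^{-c's^2n'}$.

W.h.p., the following hold for every regular $U$.

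- **(P1)** For every index set $J$ with $|J|\le2k$, and $B=S\setminus(U\cup J)$, the distortion of $A^B$ on the span of $\boldsymbol w_U$ and the coordinate vectors in $J$ is at most $C\sqrt\delta$.
- **(P2)** If also $J\subseteq W_U$, this distortion is at most $\delta$.
- **(P3)** Let $U\neq\emptyset$, let $\boldsymbol u$ be the unit vector along $\Pi_{S\setminus U}\Phi\boldsymbol w_U$, and let $k'=\lceil k/2\rceil$. Every set $I$ of $k'$ indices outside $S$ satisfies
$$N\sum_{j\in I}(\boldsymbol\phi_j^\top\boldsymbol u)^2\le2k'\left[\log(M/n)+\epsilon L/2\right].$$

Indeed, there are at most $e^{3\delta n}$ choices of $J$ in (P1) and $e^{o(n)}$ in (P2), while $d=o(n)$ and $n'\ge n$.

For (P3), $\boldsymbol u$ is independent of the atoms outside $S$. The even moments of $\sqrt N\boldsymbol\phi_j^\top\boldsymbol u$ are at most the standard Gaussian ones, so $\mathbb E\exp(sN(\boldsymbol\phi_j^\top\boldsymbol u)^2)\le(1-2s)^{-1/2}$. Take $2s=1-1/L$. Since $\log\binom M{k'}\le k'[\log(M/n)+O(\log L)]$, Chernoff's bound and a union bound over $I$ give failure probability at most $e^{-k'\epsilon L/3}$.

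Each property thus fails for a given $U$ with probability $e^{-\Omega(n)}$. Summing over regular sets and over $n\ge h$ gives $o(1)$. The rest of the analysis of Stage 1 is deterministic.

**Step 3: accuracy of the scores.** We claim that every admissible $T$ satisfies
$$|\hat w_j-w_j|\le\sqrt{E_U}+M^{-2}\qquad(j\in T). \tag{12}$$
If $U\ne\emptyset$, we claim in addition that
$$\|(\hat{\boldsymbol w}-\boldsymbol w)_I\|\le C\sqrt\delta\,\big(\sqrt k\,\theta+\|\boldsymbol w_I\|\big)\qquad(I\subseteq W_U,\ |I|\le k), \tag{13}$$
$$\|\hat{\boldsymbol w}_I\|\le(1-\epsilon/10)\sqrt{k'}\,\theta\qquad(I\cap S=\emptyset,\ |I|=k'), \tag{14}$$
$$|\tau/\theta-1|\le\eta,\qquad\|\boldsymbol r\|>M^{-2}. \tag{15}$$

Given $|I|\le k$, put $J=I\cup F$, $B=S\setminus(U\cup I)$ and $A=A^B$. Let $J_1=J\cap T$, which equals $T\setminus B$, and let $J_2=J\setminus T$. Define
$$\boldsymbol y=\sqrt{N/n'}\,\Pi_B(\boldsymbol t-\Phi\boldsymbol w_T),\qquad\boldsymbol\zeta=A_J^\top\boldsymbol y,\qquad\boldsymbol c=(A_{J_1}^\top A_{J_1})^{-1}\boldsymbol\zeta_{J_1}.$$
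Then $\|\boldsymbol y-A\boldsymbol w_U\|\le M^{-5/2}$. Eliminating $B$ from the least-squares problem gives
$$\boldsymbol r=\sqrt{n'/N}\,(\boldsymbol y-A_{J_1}\boldsymbol c),\qquad(\hat{\boldsymbol w}-\boldsymbol w)_{J_1}=\boldsymbol c,\qquad\hat{\boldsymbol w}_{J_2}=\frac{n'}{n_T}\big(\boldsymbol\zeta_{J_2}-A_{J_2}^\top A_{J_1}\boldsymbol c\big).$$
Here $n'/n_T=1+O(1/L)$. By (P1) and polarization,
$$\|(\hat{\boldsymbol w}-\boldsymbol w_T)_J-\boldsymbol\zeta\|\le C\sqrt\delta\,\|\boldsymbol\zeta\|,\qquad\|\boldsymbol\zeta-(\boldsymbol w_U)_J\|\le C\sqrt{\delta E_U}+2M^{-5/2}. \tag{16}$$
Taking $I=\{j\}\subseteq T$ proves (12), because $\boldsymbol w_U$ then vanishes on $J$.

Now let $U\ne\emptyset$, so that $E_U\ge1$ and $\theta\ge M^{-1/2}$. By (11) and (16), $\|\boldsymbol\zeta\|\le\|\boldsymbol w_I\|+C\sqrt k\,\theta$.

If $I\subseteq W_U$, then (P2) applied to $I$ concerns the same matrix $A$. It gives
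$$\|\boldsymbol\zeta_I-(\boldsymbol w_U)_I\|\le\delta\sqrt{E_U}+2M^{-5/2}\le C\sqrt{\delta k}\,\theta.$$
Together with (16), this proves (13).

If $I\cap S=\emptyset$ and $|I|=k'$, then $B=S\setminus U$ and $n'=n$. By (P2) and (P3),
$$\|A_I^\top A\boldsymbol w_U\|^2\le(1+\delta)\,k'\theta^2\,\frac{\log(M/n)+\epsilon L/2}{\log(M/n)+\epsilon L}\le(1+\delta)(1-\epsilon/4)\,k'\theta^2.$$
Hence $\|\hat{\boldsymbol w}_I\|\le(1-\epsilon/8+C\sqrt\delta)\sqrt{k'}\,\theta$, which proves (14).

Finally take $I=\emptyset$. Since $U$ and $F$ are disjoint, (P1) gives $(N/n)\|\boldsymbol r\|^2=(1+O(\sqrt\delta))E_U$. As $n_T=(1+o(1))n$, this proves (15).

**Step 4: one update.** If $U=\emptyset$, then $\|\boldsymbol r\|\le M^{-3}$ and Stage 1 stops. So consider an update from an admissible $T$ with $U\ne\emptyset$ and $n>2h$. Let $T'$ be the new set, and let $U'=S\setminus T'$.

Call $j\in W_U$ *bad* if $|\hat w_j-w_j|>\eta\max\{\theta,\bar w_j\}$. For small $\delta$, (13) shows that any set $I$ of at most $k$ bad indices satisfies
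$$\max\{\sqrt{|I|}\,\theta,\|\boldsymbol w_I\|\}\le\tfrac14\big(\sqrt k\,\theta+\|\boldsymbol w_I\|\big).$$
Thus there are fewer than $k$ bad indices, and their squared weights sum to at most $k\theta^2$.

Indices in $S\setminus W_U$ belong to $T$, and they remain in $T'$ by (11), (12) and (15). An index of $W_U$ that is not bad belongs to $T'$ if $\bar w_j>(1+3\eta)\theta$, and to $U'$ if $\bar w_j\le\theta/2$. Using (8), (10), (11) and $\kappa_2\le(1-\epsilon/3)\kappa_1$, we obtain
$$E_{U'}\le(1+3\eta)^2\theta^2\kappa_2(n(2\theta))+k\theta^2\le(1-\epsilon/6)E_U. \tag{17}$$

Only $O(n/L)$ magnitudes lie in $(\theta/2,2\theta]$. So $U'$ differs from $\{j\in S:\bar w_j\le\theta\}$ in $O(n/L)$ indices, and $n_{U'}=(1+o(1))n\ge h$. Then (17) gives $\theta_{U'}\le\theta$, and it follows that $U'$ is regular. By (14) and (15), $|T'\setminus S|<k'\le k_{U'}$. Hence $T'$ is admissible.

**Step 5: the end of Stage 1.** For $j=\max U$ we have $\bar w_j^2\le E_U\le D\bar w_j^2$. By (17), Stage 1 therefore stops after $O(DL)$ updates. At that point either $U=\emptyset$, or $U\ne\emptyset$ and $n_T\le2h$.

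In the second case $n(\theta)\le(2+o(1))h$, so (9) gives $\bar w_{3h}\ge2^{h/3}\theta\ge4\sqrt{E_U}$. In both cases, $T$ contains $\{3h+1,\dots,D\}$, and (12) bounds every coefficient error by $\bar w_{3h}/2$. Since $\bar w_{3h+1}>2\bar w_{3h}$, Stage 2 keeps exactly $\{3h+1,\dots,D\}$.

**Step 6: the greedy steps.** Fix $j\le3h$ and put $B=\{j+1,\dots,D\}$. Let $\boldsymbol a_i$ denote the columns of $A^B$. Starting from $B$, the greedy rule selects the column whose line is closest in angle to $\Pi_B\boldsymbol t$.

The columns outside $B$ have independent uniform directions in dimension $n'=q+j\ge j+1$. The squared sine of the angle between two of them is $\mathrm{Beta}((n'-1)/2,1/2)$. So the sine is at most $s\le1$ with probability at most $s^{n'-1}\le s^j$. Using this, (5) and Markov's inequality, the following hold with probability $1-O(L^{-2})$:

- Every other column outside $B$ makes an angle with $\boldsymbol a_j$ whose sine is at least $L^{-2}M^{-1/j}$.
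- $\|\boldsymbol a_j\|\ge L^{-2}$.
- $\|\sum_{i<j}w_i\boldsymbol a_i\|\le2L\bar w_{j-1}$, where $\bar w_0=0$.

By (9), the sine of the angle between $\Pi_B\boldsymbol t$ and $\boldsymbol a_j$ is then at most
$$2L^{-3}M^{-1/j}+L^2M^{-5/2}=o(L^{-2}M^{-1/j}).$$
So atom $j$ is selected. The total failure probability over $j\le3h$ is $O(h/L^2)=o(1)$. ∎

**Proof of Result 1(b).** The sequence (4) is nonincreasing. Every $\boldsymbol w\in\mathcal W(\boldsymbol\nu)$ therefore satisfies
$$\sum_{i\le j}\bar w_i^2\le\frac{\bar w_j^2}{1-e^{-2\lambda_j}}\le\bar w_j^2\Big(1+\frac1{2\lambda_j}\Big)\le\bar w_j^2\,\kappa_3(\max\{h,q+j\}).$$
This gives (8), even with $\kappa_3$ in place of $\kappa_2$. Condition (9) is immediate from (4). Apply Lemma 3. ∎

**Proof of Result 2(b).** Let $s_1=L^2$, $s_j=e^{\lambda_j}s_{j-1}$, and $x_j=s_j\xi_j$ with independent standard Gaussian $\xi_j$. W.h.p., $M^{-2}\le|\xi_j|\le L$ for all $j$, and $|\xi_j|\ge L^{-2}$ for $j\le4h$.

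On this event, $|x_j|\ge L^6M^{1/j}|x_{j-1}|$ for $2\le j\le4h$. For $j>4h$ we have $|x_j|\ge s_{4h}M^{-2}>Ls_{3h+1}$. So (9) holds, $1\le w_{(D)}\le L^3$, and $R(\boldsymbol w)\le L^3\exp\sum_j\lambda_j$.

It remains to verify (8). Let $n_s(\theta)$ be the function $n(\theta)$ for the magnitudes $s_j$. By the previous proof, these satisfy (8) with $\kappa_3$, and hence (10). Put $X(\theta)=\theta^{-2}\sum_{|x_j|\le\theta}x_j^2$. For a standard Gaussian $\xi$,
$$\mathbb EX(\theta)=\mathbb E\Big[\frac{\xi^2}{\theta^2}\sum_{s_j\le\theta/|\xi|}s_j^2\Big]\le\mathbb E\,\kappa_3\big(n_s(\theta/|\xi|)\big)\le(1+o(1))\,\kappa_3(n_s(\theta)).$$
The last step uses (10), the bound $\kappa_3(n')/\kappa_3(n)\le(n'/n)^2$ for $n\le n'\le M$, and $\mathbb E(2\max\{1,1/|\xi|\})^{C/L}\to1$.

The variable $X(\theta)$ is a sum of independent terms in $[0,1]$. By Chernoff's inequality, it exceeds $1+\eta$ times the bound above with probability at most $\exp(-\eta^2\kappa_3(h)/3)=e^{-\Omega(\sqrt L)}$. Take a union bound over the $O(L^2)$ powers of $1+\eta$ needed to cover $[1,Ls_D]$, and round $\theta$ up to the next such power. Since $n(\theta)\ge n_s(\theta/L)\ge(1-o(1))n_s(\theta)$, w.h.p.
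$$X(\theta)\le(1+\eta)^3(1+o(1))\,\kappa_3(n(\theta))\le\kappa_2(n(\theta))$$
throughout $[1,Ls_D]$. Below this interval the sum in (8) is empty, and above it the sum is constant. So (8) holds for all $\theta$, and Lemma 3 applies conditionally on the weights. As before, use $\epsilon/5$ in place of $\epsilon$. ∎
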